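# Does a Larger Smoothing Parameter Smooth More? Ordered Kernels on Supports with Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical support kernel of Racine, Li and Yan joins the sample proportions ($\lambda=0$) to the discrete uniform distribution ($\lambda=1$). We ask whether each increase in $\lambda$ really adds smoothing. On every finite support, we show that every non-trivial eigenvalue of the smoother is strictly decreasing in $\lambda$. On an equally spaced support, we show that the kernels are ordered in the sense of Blackwell, so that the stochastic part of the absolute error is non-increasing in $\lambda$ for every sample. Gaps can destroy this ordering, and a larger $\lambda$ can then restore almost all of the sampling noise that a smaller one removed. The failure has a sharp limit. On any finite support, the kernel at a larger $\lambda$ is at most three times a randomization of the kernel at a smaller one, and no constant below three works for all supports. For the product kernel in $r$ variables the sharp constant is $3^r$.

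## 1 Introduction

Racine et al. (2017) estimate a probability mass function by spreading each observation over the support, with weights that decay geometrically in distance. They rescale the weights of each observation to sum to one. The estimate is therefore proper whatever gaps the support contains, and it equals the sample proportions and the discrete uniform distribution at the two ends of the range of its smoothing parameter.

It is natural to read the values in between as increasing amounts of smoothing, for instance when comparing the choices of two cross-validation methods. That reading needs proof. The rescaling factor varies with both the support point and the smoothing parameter. Consequently the kernels are not convolutions, and in general they neither commute nor share eigenvectors.

We give three results.

1. On every finite support, raising the smoothing parameter strictly lowers every eigenvalue of the smoother other than the leading one (Theorem 3.1).
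2. On an equally spaced support, the estimate at a larger parameter is obtained by further smoothing the estimate at a smaller one, using non-negative weights that do not depend on the sample (Theorem 4.1).
3. With gaps this can fail, but it always holds as an inequality up to a factor of three, and three is best possible (Theorem 4.2).

The first and third results are not generic properties of normalized kernels. The first fails for a sum of two geometric kernels, and the third fails with every finite constant for the Gaussian kernel.

## 2 Background

Let $X_1,\dots,X_n$ be i.i.d. with probability function $p$ on a fixed set $\mathcal D=\{a_1<\dots<a_c\}$, $c\ge2$. Let $p_n$ be the row vector of sample proportions. For $\lambda\in[0,1]$ and fixed weights $w_j>0$, define the stochastic matrix

$$K_\lambda(i,j)=\frac{w_j\lambda^{|a_i-a_j|}}{\Lambda_i},\qquad \Lambda_i=\Lambda_i(\lambda)=\sum_{j=1}^c w_j\lambda^{|a_i-a_j|},\tag{1}$$

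where $0^0=1$. With integer $a_j$ and unit weights this is the kernel of Racine et al. (2017), and their estimator is $\hat p_\lambda=p_nK_\lambda$. We allow real $a_j$ and general weights where the proofs do, since this also covers kernel regression with repeated design points.

Two notions of "more smoothing" are well established. The first is spectral: the eigenvalues of a linear smoother measure how much of each mode it retains (Buja et al. (1989)). For smoothing splines the eigenvectors are fixed and the eigenvalues are explicit decreasing functions of the penalty (Demmler and Reinsch (1975)). Kneip (1994) studies ordered families of this kind. Row-normalized kernels such as (1) also underlie the diffusion maps of Coifman and Lafon (2006), but their eigenvectors move with the bandwidth. We know of no earlier proof that the spectrum of (1) is monotone.

The second notion is due to Blackwell (1953). The kernel $K_\mu$ is a *randomization* of $K_\lambda$ if $K_\mu=K_\lambda M$ for some stochastic matrix $M$. For convolutions on the whole line, including the double exponential, such comparisons are classical; see Lehmann (1988).

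The closest discrete results come from differential privacy, where (1) is an instance of the exponential mechanism of McSherry and Talwar (2007). Gupte and Sundararajan (2010) prove the ordering for the truncated geometric mechanism on consecutive integers. That kernel moves the overflowing mass to the two endpoints, so its rows need no rescaling. Chatzikokolakis et al. (2019) ask which families of mechanisms are ordered by their parameter, and establish the ordering for the geometric and randomized response families. They also consider the exponential mechanism, for which we are not aware of an earlier proof.

Departures from Blackwell's order are usually measured by the deficiency of Le Cam (1964). We also use a multiplicative measure, in the spirit of the gain function comparisons of Alvim et al. (2012).

## 3 The Eigenvalues of the Ordered Kernel

### 3.1 Monotonicity on an Arbitrary Support

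For $0<\lambda<1$ the inverse of $K_\lambda$ is tridiagonal with negative off-diagonal entries. By the classical theory of such matrices (Gantmacher and Krein (2002)), the eigenvalues of $K_\lambda$ satisfy

$$1=\kappa_1(\lambda)>\kappa_2(\lambda)>\dots>\kappa_c(\lambda)>0,$$

and the $j$th eigenvector has $j-1$ sign changes. Thus $\kappa_j$ plays the role of the frequency response on an irregular support.

**Theorem 3.1.** *For every finite $\mathcal D\subset\mathbb R$, all positive weights and each $j=2,\dots,c$, the eigenvalue $\kappa_j(\lambda)$ decreases continuously and strictly from 1 to 0 as $\lambda$ increases from 0 to 1.*

The proof is given in the appendix. In the usual Rayleigh quotient for $K_\lambda$, the changes in the numerator and denominator compete. We use instead the matrix $K_\lambda^{-2}-K_\lambda^{-1}$, for which they can be made to reinforce each other.

### 3.2 Consequences

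Theorem 3.1 gives the following properties.

1. For continuous, strictly increasing $g$, the quantity $\sum_j g(\kappa_j(\lambda))$ is strictly decreasing, and so determines $\lambda$. This is evident for $\operatorname{tr}K_\lambda$. It now also holds for $\operatorname{tr}K_\lambda^2$, for $\operatorname{tr}(2K_\lambda-K_\lambda^2)$, and for the degrees of freedom $\operatorname{tr}\{I-(I-K_\lambda)^k\}$ of every iterated bias correction.
2. The spectral gap $1-\kappa_2(\lambda)$ is strictly increasing.
3. The ordered eigenvalues of the univariate Nadaraya–Watson smoother with kernel $e^{-|x-X_i|/h}$ are non-increasing in $h$ for every design. To see this, take $\lambda=e^{-1/h}$ and let $w_j$ count the design points at $a_j$. The hat matrix then has the eigenvalues of $K_\lambda$ together with $n-c$ zeros.

**Remark.** Take unit weights on $\mathcal D=\{0,1,N,N+1\}$, and replace $\lambda^d$ in (1) by $\lambda^d+\lambda^{d/N^2}$. For $0<\lambda<1$ this kernel is positive definite, decreasing in distance and increasing in $\lambda$. It has the same two endpoints as (1). As $N\to\infty$, the unnormalized matrix tends to the matrix of ones plus two diagonal blocks $\left(\begin{smallmatrix}1&\lambda\\ \lambda&1\end{smallmatrix}\right)$. The normalized eigenvalues therefore tend to

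$$1,\qquad \frac{1+\lambda}{5+\lambda},\qquad \frac{1-\lambda}{5+\lambda},\qquad\frac{1-\lambda}{5+\lambda}.$$

The second of these *increases* with $\lambda$, so the conclusion of Theorem 3.1 fails for large $N$.

## 4 Comparing Two Smoothing Parameters

Let $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$. With $M$ ranging over stochastic matrices and inequalities read entrywise, define

$$\Gamma(\lambda,\mu)=\min\{\gamma: K_\mu\le\gamma K_\lambda M\text{ for some }M\},$$

$$\delta(\lambda,\mu)=\min_M\max_i\|K_\mu(i,\cdot)-(K_\lambda M)(i,\cdot)\|_{TV},$$

for $\lambda\le\mu$. Each of the equalities $\Gamma=1$ and $\delta=0$ says that $K_\mu$ is a randomization of $K_\lambda$.

### 4.1 Equally Spaced Supports

**Theorem 4.1.** *Let $\mathcal D$ be equally spaced with unit weights, and let $\lambda,\mu\in[0,1]$. Then $K_\mu$ is a randomization of $K_\lambda$ if and only if $\lambda\le\mu$.*

For $\lambda\le\mu$ we thus have $\hat p_\mu=\hat p_\lambda M$ and $E\hat p_\mu=(E\hat p_\lambda)M$ with the same $M$. Stochastic matrices do not increase $f$-divergences, which gives the following corollary.

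**Corollary 4.1.** *Under the conditions of Theorem 4.1, $\|\hat p_\lambda-E\hat p_\lambda\|_1$ is non-increasing in $\lambda$ for every sample. So is every $f$-divergence between $\hat p_\lambda$ and its mean, or between the estimates from two samples.*

### 4.2 Supports with Gaps

**Theorem 4.2.** *For every finite $\mathcal D\subset\mathbb R$, all positive weights and all $0\le\lambda\le\mu\le1$,*

$$\Gamma(\lambda,\mu)\le3\qquad\text{and}\qquad\delta(\lambda,\mu)\le\tfrac23 .$$

*Neither constant can be lowered, even for sets of non-negative integers with unit weights and minimum spacing one.*

To interpret $\Gamma$, suppose that we see only a draw from the row of $K_\lambda$ indexed by $X$. We then choose one of finitely many actions and receive a non-negative payoff depending on the action and on $X$. Let $V_\lambda$ be the best expected payoff. Applying $M$ and then the best rule for $K_\mu$ shows that $V_\mu\le\Gamma V_\lambda$. Hence, for the unit weight kernel, raising the smoothing parameter never increases the value of an observation when the support is equally spaced. With gaps it can nearly triple that value, and it can do no more.

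The examples that approach the bound also reverse Corollary 4.1.

**Proposition 4.1.** *For every $n\ge1$ and $\epsilon\in(0,1)$, there are an integer support with unit weights, a strictly positive $p$, and $\lambda<\mu$ such that*

$$E\|\hat p_\lambda-E\hat p_\lambda\|_1<\epsilon\,E\|p_n-p\|_1,\qquad E\|\hat p_\mu-E\hat p_\mu\|_1>(1-\epsilon)\,E\|p_n-p\|_1 .$$

The existence of a finite constant in Theorem 4.2 depends on the shape of the kernel.

**Proposition 4.2.** *If $\lambda^{|a_i-a_j|}$ in (1) is replaced by $\lambda^{(a_i-a_j)^2}$, then over integer supports with unit weights and $\lambda<\mu$ we have $\sup\Gamma=\infty$ and $\sup\delta=1$.*

## 5 The Multivariate Case

On $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_r$, the product kernel of Racine et al. (2017) is the Kronecker product $K_\lambda=K_{\lambda_1}\otimes\dots\otimes K_{\lambda_r}$ of unit weight kernels.

**Proposition 5.1.** *Suppose that $\lambda_s\le\mu_s$ for $s=1,\dots,r$, and that at most $k\le r$ of the finite sets $\mathcal D_s$ are not equally spaced. Then each ordered eigenvalue of $K_\mu$ is at most the corresponding eigenvalue of $K_\lambda$, and*

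$$\Gamma(\lambda,\mu)\le3^k,\qquad\delta(\lambda,\mu)\le1-3^{-k}.$$

*Both constants are best possible over such supports and parameters.*

## 6 Numerical Illustration

Consider the points $(-3,-1,0,1,3)$ with weights $(10^6,1,10^4,1,10^6)$. By Lemma 8.3, this is a rescaled limit of unit weight supports consisting of three runs of consecutive integers and two isolated points. Table 1 evaluates (1) on the three middle rows.

Table 1: Rows of the kernel at two smoothing parameters, to three decimals.

| Parameter | Row | $-3$ | $-1$ | $0$ | $1$ | $3$ |
|---|---|---|---|---|---|---|
| 0.001 | $-1$ | 0.083 | 0.083 | 0.833 | 0.000 | 0.000 |
| 0.001 | $0$ | 0.000 | 0.000 | 1.000 | 0.000 | 0.000 |
| 0.001 | $1$ | 0.000 | 0.000 | 0.833 | 0.083 | 0.083 |
| 0.1 | $-1$ | 0.901 | 0.000 | 0.090 | 0.000 | 0.009 |
| 0.1 | $0$ | 0.083 | 0.000 | 0.833 | 0.000 | 0.083 |
| 0.1 | $1$ | 0.009 | 0.000 | 0.090 | 0.000 | 0.901 |

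At the smaller parameter the central run absorbs most of all three rows. At the larger one the outer runs come within reach and separate the rows again. If $X$ is uniform on $\{-1,0,1\}$, the best chance of identifying it from one smoothed draw rises from 0.444 to 0.878. The support is deliberately extreme, and we do not suggest that reversals of this size are typical.

## 7 Summary

The parameter of the empirical support kernel orders the eigenvalues of the smoother on every finite support. On equally spaced supports it also orders the kernels in Blackwell's sense, and hence orders the stochastic absolute error of the estimator sample by sample. With gaps the second ordering can fail, by a factor whose supremum is exactly three per variable.

## 8 Appendix: Proof of the Main Results

Write $d_j=a_{j+1}-a_j$ and $Z=(\lambda^{|a_i-a_j|})_{i,j}$.

### 8.1 Proof of Theorem 3.1

*Proof.* Let $\lambda=e^{-\alpha}$ with $0<\alpha<\infty$. Put $W=\operatorname{diag}(w_j)$, $U=\operatorname{diag}(\Lambda_j)$ and

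$$A=WZW,\qquad B=WU,\qquad C=BA^{-1}B-B=UZ^{-1}U-WU.$$

Then $A$ is positive definite by Lemma 8.1, and $K_\lambda=B^{-1}A$. Hence $A^{-1}C=K_\lambda^{-2}-K_\lambda^{-1}$. The eigenvalues of this matrix are $\varphi(\kappa_j)$, where $\varphi(\kappa)=(1-\kappa)/\kappa^2$ is strictly decreasing on $(0,1]$. By the Courant–Fischer theorem,

$$\varphi(\kappa_j(\lambda))=\min_{\dim V=j}\ \max_{0\ne f\in V}R_\lambda(f),\qquad R_\lambda(f)=\frac{\alpha f^\top Cf}{\alpha f^\top Af}.\tag{2}$$

By Lemma 8.1, $C$ is symmetric and tridiagonal, with $C_{i,i+1}=-\Lambda_i\Lambda_{i+1}/\{2\sinh(\alpha d_i)\}$. Its rows sum to zero because $Z^{-1}U\mathbf 1=w$. Therefore

$$\alpha f^\top Cf=\sum_{i=1}^{c-1}\Lambda_i\Lambda_{i+1}\,\frac{\alpha}{2\sinh(\alpha d_i)}\,(f_{i+1}-f_i)^2 .\tag{3}$$

Each $\Lambda_i$ and each $\alpha/\sinh(\alpha d_i)$ is strictly decreasing in $\alpha$. So (3) is strictly decreasing in $\alpha$ unless $f$ is constant, in which case it vanishes.

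For the denominator, the Fourier transform of the Cauchy density gives

$$\alpha f^\top Af=\frac1\pi\int_{-\infty}^\infty\frac{\alpha^2}{\alpha^2+\xi^2}\,\Big|\sum_k w_kf_ke^{\mathrm i\xi a_k}\Big|^2d\xi,$$

which is increasing in $\alpha$. Thus $R_\lambda(f)$ is strictly increasing in $\lambda$ for every non-constant $f$.

Let $0<\lambda<\mu<1$ and $j\ge2$. Choose $V$ attaining the minimum in (2) at $\mu$, and let $f$ maximize $R_\lambda$ on $V$. Since $\dim V\ge2$, this maximum is positive and $f$ is not constant. Hence

$$\varphi(\kappa_j(\lambda))\le R_\lambda(f)<R_\mu(f)\le\varphi(\kappa_j(\mu)),$$

so $\kappa_j(\lambda)>\kappa_j(\mu)$. The remaining claims follow because $K_\lambda$ is continuous on $[0,1]$, $K_0=I$, and $K_1$ has rank one. $\square$

### 8.2 Proof of Theorem 4.1

*Proof.* A stochastic matrix has $|\det M|\le1$, and $\det K_\lambda$ is non-negative and strictly decreasing by Theorem 3.1. This proves necessity.

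For sufficiency, take $M=K_\mu$ if $\lambda=0$ or $\mu=1$, and $M=I$ if $\lambda=\mu$. So let $0<\lambda<\mu<1$. After a monotone change of parameter we may assume that $\mathcal D=\{1,\dots,c\}$.

*Step 1: reduction to a generator.* Write $\partial=\lambda\,d/d\lambda$ and $G_\lambda=K_\lambda^{-1}\partial K_\lambda$. The rows of $G_\lambda$ sum to zero. It suffices to show that its off-diagonal entries are non-negative for all $\lambda\in(0,1)$. Indeed, $M(\mu)=K_\lambda^{-1}K_\mu$ solves

$$\mu M'(\mu)=M(\mu)G_\mu,\qquad M(\lambda)=I,$$

and its Euler approximations with small steps are then products of stochastic matrices.

Let $m_j=\partial\log\Lambda_j=\sum_x|j-x|K_\lambda(j,x)$ and $\eta_j=m_{j+1}-m_j$. Then $G_\lambda=Z^{-1}F$, where $F(j,x)=\lambda^{|j-x|}(|j-x|-m_j)$. By reflection we need only consider $j>x$. Lemma 8.1 gives

$$G_\lambda(j,x)=\frac{\lambda^{j-x}}{1-\lambda^2}\,\Theta_j,\qquad
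\Theta_j=\begin{cases}(1-\eta_{j-1})-\lambda^2(1-\eta_j),&1<j<c,\\ 1-\eta_{c-1},&j=c.\end{cases}$$

We must show that $\Theta_j\ge0$.

*Step 2: bounds on $\eta_j$.* Fix $1\le j<c$ and put

$$P=\sum_{i=0}^{j-1}\lambda^i,\qquad Q=\sum_{i=0}^{c-j-1}\lambda^i,\qquad H=Q+\lambda(1+\lambda Q).$$

Each of $P$, $Q$ and $1+\lambda Q$ is at most $1/(1-\lambda)$. The numbers $m_P=\partial\log P$ and $m_Q=\partial\log Q$ are means of truncated geometric distributions. They lie in $[0,\lambda/(1-\lambda)]$ and are ordered in the same way as $P$ and $Q$.

Since $\Lambda_j=P+\lambda Q$ and $\Lambda_{j+1}=\lambda P+Q$, differentiation gives

$$\eta_j=\frac{\lambda(P^2-Q^2)+(1-\lambda^2)PQ\,(m_Q-m_P)}{\Lambda_j\Lambda_{j+1}}.\tag{4}$$

The denominator is at least $\lambda(P+Q)^2$, and also at least $(1+\lambda)^2PQ$. We claim that

$$\eta_j<1\qquad\text{and}\qquad(1-\lambda)H\eta_j\le\lambda.\tag{5}$$

If $P\le Q$, the first term in the numerator of (4) is non-positive. Therefore

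$$\eta_j\le\frac{1-\lambda}{1+\lambda}\,m_Q\le\frac\lambda{1+\lambda},$$

and (5) follows from $(1-\lambda)H\le1+\lambda$.

If $P>Q$, the second term is non-positive, so $\eta_j\le(P-Q)/(P+Q)<1$. Moreover $P\ge1+\lambda Q$, which gives $H\le\Lambda_{j+1}$. Hence

$$(1-\lambda)H\eta_j\le\frac{\lambda(1-\lambda)P^2}{\Lambda_j}\le\frac{\lambda P}{\Lambda_j}\le\lambda .$$

This proves (5), and in particular $\Theta_c>0$.

*Step 3: interior rows.* For $1<j<c$, direct summation gives

$$\lambda\Lambda_{j-1}=\Lambda_j-(1-\lambda^2)(1+\lambda Q),\qquad \lambda\Lambda_{j+1}=\lambda^2\Lambda_j+(1-\lambda^2)\lambda Q.\tag{6}$$

Their sum is $\lambda\Lambda_{j-1}+\lambda\Lambda_{j+1}=(1+\lambda^2)\Lambda_j-(1-\lambda^2)$. Applying $\partial-m_j$ to both sides yields

$$\lambda\Lambda_{j-1}(1-\eta_{j-1})+\lambda\Lambda_{j+1}(1+\eta_j)=2\lambda^2\Lambda_j+2\lambda^2+(1-\lambda^2)m_j .$$

Solve for the first term, subtract $\lambda^3\Lambda_{j-1}(1-\eta_j)$, and substitute (6). The multiples of $\Lambda_j$ cancel, leaving

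$$\lambda\Lambda_{j-1}\Theta_j=2\lambda^2+(1-\lambda^2)\left[m_j+\lambda^2-(1-\lambda^2)\lambda Q-\lambda H\eta_j\right].$$

By (5) and $(1-\lambda)Q\le1$, the right side is at least

$$2\lambda^2+(1-\lambda^2)(m_j-\lambda)-\lambda^2(1+\lambda)=(1-\lambda)\left[(1+\lambda)m_j-\lambda\right].$$

This is non-negative because $m_j\ge1-1/\Lambda_j\ge\lambda/(1+\lambda)$. $\square$

### 8.3 Proof of Theorem 4.2

*Proof.* As in Section 8.2, we may assume that $0<\lambda<\mu<1$. We construct a non-negative matrix $T$ with row sums at most three such that $K_\mu\le K_\lambda T$.

*Step 1: differences of adjacent rows.* Split row $j$ of $K_\mu$ into the three masses

$$\pi_j^-=\sum_{x<j}K_\mu(j,x),\qquad\pi_j^0=K_\mu(j,j),\qquad\pi_j^+=\sum_{x>j}K_\mu(j,x).$$

For $j<c$, let $\Delta_j=K_\mu(j+1,\cdot)-K_\mu(j,\cdot)$, with positive and negative parts $\Delta_j^+$ and $\Delta_j^-$. The ratio $K_\mu(j+1,x)/K_\mu(j,x)$ takes one value on $x\le j$ and a strictly larger value on $x>j$. Both rows sum to one, so $\Delta_j$ is negative on the first set and positive on the second. The common total mass of $\Delta_j^+$ and $\Delta_j^-$ is therefore

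$$\beta_j=\pi_j^-+\pi_j^0-\pi_{j+1}^->0.\tag{7}$$

Write $K_\mu(z,\cdot)-K_\mu(i,\cdot)$ as a telescoping sum, average over $i$ with weights $K_\lambda(z,i)$, and discard the negative contributions. This gives

$$K_\mu(z,\cdot)\le(K_\lambda K_\mu)(z,\cdot)+\sum_{j<z}\Big(\sum_{i\le j}K_\lambda(z,i)\Big)\Delta_j^++\sum_{z\le j<c}\Big(\sum_{i>j}K_\lambda(z,i)\Big)\Delta_j^-.\tag{8}$$

*Step 2: the first sum in (8).* Put $s_i=w_i\lambda^{-a_i}$, $S_j=\sum_{i\le j}s_i$ and $u_z=\lambda^{a_z}/\Lambda_z(\lambda)$. Then $K_\lambda(z,i)=u_zs_i$ for $i\le z$, so the first sum is $u_z\sum_{j<z}S_j\Delta_j^+$. Since $\lambda<\mu$,

$$S_j\pi_j^0=s_j\,\frac{\sum_{i\le j}w_i\lambda^{a_j-a_i}}{\Lambda_j(\mu)}\le s_j(\pi_j^-+\pi_j^0).$$

Using (7) and summation by parts, we obtain for every $k<c$ that

$$\sum_{j\le k}S_j\beta_j=\sum_{j\le k}\left(s_j\pi_j^-+S_j\pi_j^0\right)-S_k\pi_{k+1}^-\le\sum_{j\le k}s_j(2\pi_j^-+\pi_j^0).$$

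By Lemma 8.2, there are numbers $\theta_{ij}\ge0$, $i\le j<c$, with

$$\sum_{i\le j}\theta_{ij}=S_j\beta_j,\qquad\sum_{j\ge i}\theta_{ij}\le s_i(2\pi_i^-+\pi_i^0).$$

Define

$$T^+(i,\cdot)=\frac1{s_i}\sum_{i\le j<c}\theta_{ij}\,\frac{\Delta_j^+}{\beta_j}.$$

Row $i$ of $T^+$ is non-negative and has sum at most $2\pi_i^-+\pi_i^0$. For every $z$,

$$(K_\lambda T^+)(z,\cdot)\ge u_z\sum_{i\le j<z}\theta_{ij}\,\frac{\Delta_j^+}{\beta_j}=u_z\sum_{j<z}S_j\Delta_j^+ .$$

Thus $K_\lambda T^+$ dominates the first sum in (8).

*Step 3: the upper bounds.* Apply Step 2 to the reflected support. This gives $T^-\ge0$, with row sums at most $2\pi_i^++\pi_i^0$, such that $K_\lambda T^-$ dominates the second sum in (8). Hence $K_\mu\le K_\lambda T$ for $T=K_\mu+T^++T^-$. Row $i$ of $T$ has sum at most

$$1+(2\pi_i^-+\pi_i^0)+(2\pi_i^++\pi_i^0)=3.$$

Increase the diagonal of $T$ until every row sums to three, and put $M=T/3$. This proves $\Gamma\le3$. If probability vectors satisfy $q\le\gamma q'$, then

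$$\|q-q'\|_{TV}=\sum_x(q(x)-q'(x))^+\le1-1/\gamma,\tag{9}$$

so $\delta\le2/3$.

*Step 4: sharpness.* For an integer $b\ge2$, take the points $(-3,-1,0,1,3)$ with weights $(b^6,1,b^4,1,b^6)$. Let $\lambda=b^{-3}$ and $\mu=b^{-1}$. Before normalization, the rows at the points 0 and 1 are

$$\begin{array}{c|cc}
&\text{point }0&\text{point }1\\\hline
\lambda&(b^{-3},b^{-3},b^4,b^{-3},b^{-3})&(b^{-6},b^{-6},b,1,1)\\
\mu&(b^3,b^{-1},b^4,b^{-1},b^3)&(b^2,b^{-2},b^3,1,b^4).
\end{array}$$

The row at $-1$ is the mirror image of the row at 1. As $b\to\infty$, the rows of $K_\lambda$ at $-1,0,1$ all tend to the point mass at 0. The same rows of $K_\mu$ tend to the point masses at $-3,0,3$, respectively.

Use Lemma 8.3 to replace the points by runs of integers. For any $\epsilon>0$, taking first $b$ and then $N$ large gives the hypotheses of Lemma 8.4 with $k=3$. Here $q$ is uniform on the central run, and the sets $E_i$ are the three long runs. Letting $\epsilon\to0$ shows that $\sup\Gamma=3$ and $\sup\delta=2/3$. $\square$

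### 8.4 Proofs of the Propositions

*Proof of Proposition 4.1.* In the example of Step 4 above, let $z_-$ and $z_+$ be the two isolated points. First let $p$ give mass $1/2$ to each. For any parameter $t$,

$$\|\hat p_t-E\hat p_t\|_1=\|K_t(z_+,\cdot)-K_t(z_-,\cdot)\|_{TV}\,\|p_n-p\|_1,$$

and $E\|p_n-p\|_1>0$. The first factor on the right can be made arbitrarily close to 0 at the smaller parameter and to 1 at the larger. Both strict inequalities then hold. For fixed $n$ and support, all the expectations are continuous in $p$. The inequalities therefore persist when $p$ is mixed with a sufficiently small amount of the uniform distribution. $\square$

*Proof of Proposition 4.2.* Fix $k\ge2$ and take the points $1,\dots,2k$. Let $w_y=1$ for $y\le k$ and $w_y=b^{k^3+2ky}$ for $y>k$. Put $\lambda=b^{-k}$ and $\mu=b^{-1}$, and consider a row $z\le k$. Its unnormalized entries at $y\le k$ are at most one. Those at $y>k$ are powers of $b$, with exponents

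$$k^3+2ky-k(y-z)^2\quad\text{under }\lambda,\qquad k^3+2ky-(y-z)^2\quad\text{under }\mu.$$

The first exponent is strictly decreasing over $y\ge k+1$ and is positive at $y=k+1$. The second has a unique, positive maximum at $y=z+k$. As $b\to\infty$, these $k$ rows therefore tend to a common point mass under $\lambda$, and to $k$ distinct point masses under $\mu$. Lemmas 8.3 and 8.4 give $\sup\Gamma\ge k$ and $\sup\delta\ge1-1/k$, and $k$ is arbitrary. $\square$

*Proof of Proposition 5.1.* The eigenvalues of the Kronecker product are the products of the non-negative eigenvalues of its factors. The first claim therefore follows from Theorem 3.1. Taking the Kronecker product of the matrices $M$ from Theorems 4.1 and 4.2 gives $\Gamma\le3^k$, and (9) gives the bound on $\delta$.

For sharpness, use the example of Section 8.3 in $k$ coordinates, and fix one row in each remaining coordinate. The resulting $3^k$ product rows satisfy the hypotheses of Lemma 8.4 with error at most $k\epsilon$. Let $\epsilon\to0$. $\square$

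### 8.5 Some Useful Lemmas

The first two lemmas are standard.

**Lemma 8.1.** *Let $0<\lambda<1$ and $t_j=\lambda^{d_j}$. Then $Z$ is positive definite and $Z^{-1}$ is tridiagonal, with $(Z^{-1})_{j,j+1}=-t_j/(1-t_j^2)$. If every $d_j=1$, then*

$$(1-\lambda^2)(Z^{-1}f)_j=\begin{cases}(1+\lambda^2)f_j-\lambda(f_{j-1}+f_{j+1}),&1<j<c,\\ f_c-\lambda f_{c-1},&j=c.\end{cases}$$

*Proof.* Let $e_1,\dots,e_c$ be independent standard normal variables. Put $Y_1=e_1$ and $Y_{j+1}=t_jY_j+(1-t_j^2)^{1/2}e_{j+1}$. Then $Y$ has covariance matrix $Z$. Inverting this triangular map gives

$$f^\top Z^{-1}f=f_1^2+\sum_{j<c}\frac{(f_{j+1}-t_jf_j)^2}{1-t_j^2},$$

from which the entries can be read. $\square$

**Lemma 8.2.** *Let $\tau_j,\sigma_j\ge0$ be finite sequences with $\sum_{j\le k}\tau_j\le\sum_{j\le k}\sigma_j$ for all $k$. Then there are $\theta_{ij}\ge0$, $i\le j$, with $\sum_i\theta_{ij}=\tau_j$ and $\sum_j\theta_{ij}\le\sigma_i$.*

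*Proof.* Meet the demands $\tau_1,\tau_2,\dots$ in order, drawing $\tau_j$ from the unused parts of the supplies $\sigma_1,\dots,\sigma_j$. The amount available at stage $j$ is $\sum_{i\le j}\sigma_i-\sum_{i<j}\tau_i\ge\tau_j$. $\square$

**Lemma 8.3.** *Let the $a_j$ and $w_j$ be integers and let $0<\lambda<1$. Replace each $a_j$ by the run $I_j=\{Na_j,\dots,Na_j+w_j-1\}$, with unit weights, and replace $\lambda$ by $\lambda^{1/N}$. As $N\to\infty$, the new kernel entry from any point of $I_i$ to any point of $I_j$ tends to $K_\lambda(i,j)/w_j$. The same holds for the kernel of Proposition 4.2, with $\lambda^{1/N^2}$ in place of $\lambda^{1/N}$.*

*Proof.* The runs are disjoint for large $N$. The distance between a point of $I_i$ and a point of $I_j$, divided by $N$, tends to $|a_i-a_j|$. The number of points is fixed, so we may pass to the limit in (1). $\square$

A translation makes these supports non-negative without changing the kernel. Their minimum spacing is one whenever some $w_j\ge2$.

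**Lemma 8.4.** *Suppose that there are points $z_1,\dots,z_k$, a probability vector $q$ and disjoint sets $E_1,\dots,E_k$ such that*

$$\|K_\lambda(z_i,\cdot)-q\|_{TV}\le\epsilon,\qquad K_\mu(z_i,E_i)\ge1-\epsilon,\qquad i=1,\dots,k.$$

*Then $\Gamma(\lambda,\mu)\ge(1-\epsilon)/(k^{-1}+\epsilon)$ and $\delta(\lambda,\mu)\ge1-k^{-1}-2\epsilon$.*

*Proof.* For any stochastic $M$, some $i$ has $(qM)(E_i)\le1/k$. For this $i$ we have $(K_\lambda M)(z_i,E_i)\le1/k+\epsilon$. Comparing with $K_\mu(z_i,E_i)\ge1-\epsilon$ gives both bounds. $\square$

## References

Alvim, M. S., Chatzikokolakis, K., Palamidessi, C., and Smith, G. (2012). Measuring information leakage using generalized gain functions. *25th IEEE Computer Security Foundations Symposium*, pages 265–279.

Blackwell, D. (1953). Equivalent comparisons of experiments. *The Annals of Mathematical Statistics*, 24(2):265–272.

Buja, A., Hastie, T., and Tibshirani, R. (1989). Linear smoothers and additive models. *The Annals of Statistics*, 17(2):453–510.

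Chatzikokolakis, K., Fernandes, N., and Palamidessi, C. (2019). Comparing systems: Max-case refinement orders and application to differential privacy. *32nd IEEE Computer Security Foundations Symposium*.

Coifman, R. R. and Lafon, S. (2006). Diffusion maps. *Applied and Computational Harmonic Analysis*, 21(1):5–30.

Demmler, A. and Reinsch, C. (1975). Oscillation matrices with spline smoothing. *Numerische Mathematik*, 24:375–382.

Gantmacher, F. R. and Krein, M. G. (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition. AMS Chelsea, Providence, RI.

Gupte, M. and Sundararajan, M. (2010). Universally optimal privacy mechanisms for minimax agents. *29th ACM Symposium on Principles of Database Systems*, pages 135–146.

Kneip, A. (1994). Ordered linear smoothers. *The Annals of Statistics*, 22(2):835–866.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *The Annals of Mathematical Statistics*, 35(4):1419–1455.

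Lehmann, E. L. (1988). Comparing location experiments. *The Annals of Statistics*, 16(2):521–533.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *48th IEEE Symposium on Foundations of Computer Science*, pages 94–103.

Racine, J. S., Li, Q., and Yan, K. X. (2017). Kernel smoothed probability mass functions for ordered datatypes. Working Paper 2017-14, Department of Economics, McMaster University.
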